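# Tight Rollout–Regret Tradeoffs for Online Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of Sherman, Koren and Mansour (2023) for adversarial linear MDPs can be improved. Their algorithms rebuild every estimate from fresh rollouts. An analysis of this kind automatically tolerates changing transitions, at a cost proportional to the drift of the comparator's own occupancy measure. We determine the price of this property.

With $m$ simulator rollouts per episode and a horizon that is at least logarithmic, the optimal regret in excess of the drift term is $\sqrt{dK}+K\min\{1,d/(m+1)\}$, up to polynomial factors in the horizon and logarithmic factors in the number of actions. The lower bound applies to all algorithms, and the upper bound is attained efficiently.

For fixed transitions, it follows that the fresh-rollout analysis can reach $\sqrt K$ regret with about $\sqrt K$ rollouts per episode, and $K^{2/3}$ regret without a simulator. It cannot improve any of these exponents. We also separate rollouts from a generative model.

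## 1 Introduction

Reinforcement learning in large environments requires function approximation, and in changing environments it requires guarantees that hold against an adversary. The linear MDP (Jin et al., 2020) with adversarial costs and bandit feedback is the basic model in which both requirements meet.

Following Luo et al. (2021), Sherman, Koren and Mansour (2023), henceforth SKM, gave two efficient policy optimization algorithms for this model. One attains $\widetilde O(K^{2/3})$ regret over $K$ episodes, using $\widetilde O(K^{4/3})$ simulated rollouts from the initial state per episode. The other replaces the simulator by blocks of real episodes and attains $\widetilde O(K^{6/7})$. Efficient simulator-free algorithms with $\widetilde O(\sqrt K)$ regret have since been found (Liu et al., 2026; Kulkarni et al., 2026; Levy et al., 2026). All of them pool data across policy updates.

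SKM's algorithms never do so. As a result, their analysis uses the stationarity of the transitions for just one purpose: the comparator policy must visit the same distribution of states in every episode. We ask for the best regret that is compatible with this generality.

**Contributions.** Consider regret bounds of the form $R+C\cdot\mathrm{Drift}(\pi^\star)$. Here $\mathrm{Drift}(\pi^\star)$ is the total deviation of the comparator's occupancy measure from a fixed one, $H$ is the horizon, and $C=\mathrm{poly}(H)$.

- Every algorithm with $m\ge d$ rollouts per episode has $R=\widetilde\Omega(dK/m)$ at logarithmic horizon (Theorem 1). This holds in tabular MDPs with two actions and fixed, known costs. The regret on these instances can be polynomially larger than the drift.
- An efficient algorithm attains $R=O(H^{5/2}\sqrt{dK\log A}+H^3dK/m)$ with $C=6H$, where $A$ is the number of actions (Theorem 2).
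- With fixed transitions, these results give the exact limits of an analysis like SKM's (Corollary 3). Its $K^{2/3}$ bound needs about $K^{1/3}$ rollouts per episode, and a $\sqrt K$ bound needs about $\sqrt K$. With blocking, the best exponent is $2/3$.
- On the hard instances, $dH$ calls per episode to a generative model suffice for $R=\widetilde O(\sqrt K)$ (Proposition 4). Thus SKM's simulator is polynomially weaker than that of Luo et al. (2021).

We know of no earlier lower bound that trades the number of rollouts against regret for such guarantees. Theorem 1 requires changing transitions, as it must in view of the algorithms cited above. It also relies on the per-episode cap on rollouts, and it does not cover comparators whose drift is exactly zero. Our bounds do not match in their dependence on $H$.

**Overview of techniques.** We begin with a randomized combination lock that has two properties. The policy that plays the key has the same occupancy measure in every realization, and a single trajectory that misses the key learns nothing about it.

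Two trajectories through the same realization do leak the key. Making the lock rarely visited does not help, since there are $K$ chances to visit it twice. We therefore make the visiting probability itself random, and on rare occasions raise it while changing the law of the lock. Chebyshev interpolation lets these occasions cancel the information carried by $2,3,\dots,\Theta(\log K)$ visits at once. The regret is linear in the usual visiting probability, while the drift caused by the cancellation is quadratic in it.

### 1.1 Additional Related Work

**Adversarial linear MDPs.** Dai et al. (2023) obtain $\widetilde O(\sqrt K)$ regret with exponentially many calls to a generative model. Without a simulator, Liu et al. (2024) obtain this rate inefficiently, and obtain $\widetilde O(K^{3/4})$ efficiently using blocks and an initial exploration phase. Levy et al. (2026) give the efficient bound $\widetilde O((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K)$.

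Two ingredients of our upper bound appear in Levy et al. (2026): unbiasedness through exchangeability, and optimism through discounting of the sampled return. We combine them with the device of adding the query to the Gram matrix (Vovk, 2001; Azoury and Warmuth, 2001; Forster and Warmuth, 2002).

**Adversarial transitions.** Regret can be exponential in $H$ when transitions are adversarial (Tian et al., 2021; Schlisselberg et al., 2026). Our lock borrows the random relabeling of states from these constructions. There, however, the comparator has drift $\Omega(K)$, so the bounds do not constrain $R$. Jin et al. (2023) obtain $\widetilde O(\sqrt K+C^P)$ regret in tabular MDPs without a simulator, where $C^P$ sums the worst-case corruption of the transitions. Theorem 1 shows that replacing $C^P$ by the comparator's drift requires $\widetilde\Omega(\sqrt K)$ rollouts per episode.

**Moment matching.** Priors with matching moments are a standard source of lower bounds in functional estimation (Lepski et al., 1999; Valiant and Valiant, 2011; Wu and Yang, 2019). We use the method to hide the key of a lock from an interactive learner.

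## 2 Problem Setup

**Episodic linear MDPs.** There is a state space $\mathcal S$, a set of $A\ge2$ actions, a horizon $H\ge2$ and an initial state $s_1$. For a Markov policy $\pi$ in episode $k$, let $d_h^{k,\pi}$ be the law of the state at step $h$, and let $V^{k,\pi}$ be the expected total cost.

**Assumption 1.** A map $\phi(s,a)\in\mathbb R^d$ is known. An oblivious adversary chooses vectors of finite signed measures $\psi_h^k$ and cost vectors $c_h^k$, and
$$P_h^k(\cdot\mid s,a)=\phi(s,a)^\top\psi_h^k(\cdot),\qquad \ell_h^k(s,a)=\phi(s,a)^\top c_h^k\in[-1,1].$$

SKM study the case where $\psi_h^k$ does not depend on $k$. Tabular MDPs correspond to one-hot features.

**Assumption 2.** In episode $k$ the learner generates one *real* trajectory, whose costs it observes and pays. It may also generate at most $m$ free *rollouts* from $s_1$ under $P^k$, which reveal states and actions only.

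Trajectories are generated one after another, in any order, and the real one is declared before it starts. Actions may depend on everything observed so far.

**Learning objective.** Let $\mathrm{Reg}(\pi)$ be the total cost paid minus $\sum_kV^{k,\pi}$. Define
$$\mathrm{Drift}(\pi)=\inf_{\bar d_1,\dots,\bar d_H}\ \sum_{k=1}^K\sum_{h=1}^H\mathrm{TV}\big(d_h^{k,\pi},\bar d_h\big),$$
where the infimum is over distributions on $\mathcal S$. The drift vanishes when transitions are fixed. A learner is **$(R,C)$-robust** if, for every instance and every Markov policy $\pi$,
$$\mathbb E[\mathrm{Reg}(\pi)]\le R+C\cdot\mathrm{Drift}(\pi).$$

**Additional notation.** We write $G^+$ for the pseudoinverse. Inner products $\langle\cdot,\cdot\rangle$ are over actions, at a state that is clear from context.

## 3 Construction and Main Result

**Theorem 1.** Let $d\ge6$, $K\ge1$, $m\ge0$ and $H\ge\log_2(64dK^2)$, and put $X=K\min\{1,d/(m+1)\}$. For every $\rho\in(0,1/4]$ there is a joint distribution of an instance and a policy $\pi^\star$ such that, for every learner,
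$$\mathbb E[\mathrm{Reg}(\pi^\star)]\ge\frac{\rho X}{360H^3}-1,\qquad \mathbb E[\mathrm{Drift}(\pi^\star)]\le\frac{2\rho^2X}{H}.$$
The instances are tabular, have two actions, and share one known cost function. Consequently, every $(R,C)$-robust learner with $C\ge1$ has
$$R\ge\frac{2^{-20}X}{CH^5}-1.$$

For example, take $d=6$, one rollout per episode and $\rho=K^{-1/4}$. Then a drift of $\sqrt K$ forces regret $\widetilde\Omega(K^{3/4})$.

The construction uses the parameters
$$L=H-3,\quad t=L+1,\quad W=\Big\lfloor\frac{d-2}{4}\Big\rfloor,\quad \bar u=\min\Big\{1,\frac{W}{m+1}\Big\},\quad p=\frac{\rho\bar u}{10t^2}.$$
Note that $H\ge9$ and $d/9\le W\le d/4$. Hence $X/9\le K\bar u\le X$.

### 3.1 Locks

A *lock* is a tuple $\omega=(\sigma,\xi,r,\alpha,z,\zeta)$ with
$$\sigma\in\{\pm1\}^{[L]\times\{0,1\}},\qquad \xi,z,\zeta\in\{\pm1\},\qquad r\in[L],\qquad\alpha\in\{0,1\}.$$
Let $\Omega$ be the set of all locks. Given actions $a\in\{0,1\}^L$, a lock produces signs $y_1,\dots,y_{L+2}$. The sign $y_1$ is uniform, and for $i\in[L]$,
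$$y_{i+1}=\begin{cases}z&\text{if }(i,a_i)=(r,\alpha),\\ \sigma_{i,a_i}\,y_i&\text{otherwise.}\end{cases}$$
We call the first case a *reset*. Finally, $y_{L+2}=\zeta$ with probability $1/t$, and otherwise $y_{L+2}=\xi y_{L+1}$. Let $T_\omega(y\mid a)$ be the probability of the sequence $y$.

The locks with *key* $b\in\{0,1\}^L$ are
$$\Omega_b=\Big\{\omega:\ \alpha\ne b_r,\quad z=\xi\prod_{i>r}\sigma_{i,b_i},\quad\zeta=-1\Big\}.$$
They form one eighth of $\Omega$. Thus $f_b=8\cdot\mathbf 1_{\Omega_b}-1$ takes values in $\{-1,7\}$ and has mean zero under the uniform distribution.

**The MDP.** The states are $s_1$ and the pairs $(g,y)\in[W]\times\{\pm1\}$, so there are at most $d$ state-action pairs. Each *lane* $g$ has an entry probability $u_g$ and a lock $\omega_g$.

At step 1, regardless of the action, a uniformly random lane $g$ is drawn. With probability $1-u_g$ the trajectory stays at $s_1$ until the episode ends. Otherwise it *enters* the lane and is at $(g,y_i)$ at step $i+1$. The signs follow $\omega_g$, and $a_i$ is the action at step $i+1$. The only cost is $y_{L+2}$, paid at step $H$ by a trajectory that entered. Let $\pi^b$ be a policy that plays $a_i=b_i$ for all $i\in[L]$.

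### 3.2 Hiding the key from repeated visits

Let
$$v_i=\bar u\,\sin^2\frac{(2i-1)\pi}{4t},\qquad i\in[t],$$
be the Chebyshev nodes of $[0,\bar u]$, and let $\mathcal L_1,\dots,\mathcal L_t$ be their Lagrange polynomials. Put $\kappa_i=\mathcal L_i(p)\,p^2/v_i^2$ and $Z=1+7\sum_i|\kappa_i|$. Define a probability measure $\mu$ and a signed measure $\nu$ on $\{p,v_1,\dots,v_t\}$ by
$$\mu(p)=\nu(p)=\frac1Z,\qquad \mu(v_i)=\frac{7|\kappa_i|}{Z},\qquad\nu(v_i)=-\frac{\kappa_i}{Z}.$$
The law of a lane under key $b$ is
$$\mathcal P_b(u,\omega)=\frac{\mu(u)+f_b(\omega)\nu(u)}{|\Omega|}.\tag{1}$$
This is nonnegative, and its first marginal is $\mu$. Moreover, $u=p$ implies $\omega\in\Omega_b$.

The hard distribution draws $b$ uniformly and sets $\pi^\star=\pi^b$. It then draws all $KW$ lanes of all episodes independently from $\mathcal P_b$. The *null* distribution instead uses $\mathcal P_0(u,\omega)=\mu(u)/|\Omega|$. We write $\mathbb E_b$ and $\mathbb E_0$ for the corresponding expectations.

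## 4 A Matching Algorithm

For a positive semidefinite matrix $G$, define the *leverage* $\lambda(v;G)=v^\top(G+vv^\top)^+v$.

**Algorithm 1.** The input is an integer $n\ge1$. Set $\eta=1/(9H^2n)$. In episode $k$:

1. Play $\pi_h^k(a\mid s)\propto\exp\big(-\eta\sum_{j<k}\widehat Q_h^j(s,a)\big)$. Let $x_h$ and $\ell_h$ be the feature and the cost observed at step $h$.
2. For each $h$, draw a separate batch of $n-1$ rollouts of $\pi^k$. Let $G_h=\sum xx^\top$, summed over the step-$h$ features of batch $h$.
3. Set $Y_{H+1}=0$, and for $h=H,\dots,1$ set
$$B_h=\ell_h+1+Y_{h+1},\qquad Y_h=\big(1-\lambda(x_h;G_h)\big)(B_h+1).$$
4. Writing $\phi=\phi(s,a)$, define
$$\widehat Q_h^k(s,a)=n\,B_h\;\phi^\top\big(G_h+x_hx_h^\top+\phi\phi^\top\big)^+x_h.$$

Action probabilities are computed in polynomial time from the stored triples $(G_h,x_h,B_h)$.

**Theorem 2.** Algorithm 1 uses $H(n-1)$ rollouts per episode and satisfies
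$$\mathbb E[\mathrm{Reg}(\pi)]\le9H^3n\log A+\frac{3H^2dK}{n}+6H\cdot\mathrm{Drift}(\pi).$$
For every budget $m$, a suitable $n$ makes it $(R,6H)$-robust with
$$R=21H^{5/2}\sqrt{dK\log A}+\frac{3H^3dK}{m+1}.$$

For $K\ge d$, the term $\sqrt{dK}$ is necessary even with fixed transitions, by the usual lower bound for $\Theta(d)$ two-armed bandits (Auer et al., 2002). Regret also never exceeds $2HK$. Theorems 1 and 2 therefore determine the optimal $R$ up to factors of $\mathrm{poly}(H)$ and $\sqrt{\log A}$.

### 4.1 Consequences for fixed transitions

A **local rule** with step size $\eta$ maps a policy $\pi$ and $N$ independent trajectories of $\pi$, with their costs, to uniformly bounded functions $\widehat Q_h\ge-1/\eta$. For a comparator $\pi^\star$, let
$$\delta_h(s)=\mathbb E\Big[\langle\pi_h-\pi_h^\star,\widehat Q_h\rangle-\eta\langle\pi_h,\widehat Q_h^2\rangle\Big].$$
The rule is **$(\epsilon,C)$-certified** if, in every single linear MDP and for all $\pi,\pi^\star$, we have $|\delta_h|\le C/2$ and
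$$V^\pi-V^{\pi^\star}\le\sum_{h=1}^H\mathbb E_{s\sim d_h^{\pi^\star}}[\delta_h(s)]+\epsilon.\tag{2}$$

With exponential weights and fixed transitions, such a rule yields the regret bound $H\log A/\eta+\epsilon K$ (Lemma 4). If each policy is instead played for a block of $N$ episodes, it yields $NH\log A/\eta+\epsilon K$.

SKM's proofs have this form, with $C=\mathrm{poly}(d,H)$. Apart from the exponential weights inequality, they bound each term of their regret decomposition one episode or block at a time. None of our proofs relies on this observation.

**Corollary 3.** Under the conditions of Theorem 1 and for its feature map, every $(\epsilon,C)$-certified rule with $C\ge1$ satisfies
$$\frac{H\log A}{\eta}+\epsilon K\ge\frac{2^{-20}K\min\{1,d/N\}}{CH^5}-1.$$
If $N$ divides $K$, it also satisfies
$$\frac{NH\log A}{\eta}+\epsilon K\ge\frac{2^{-22}K^{2/3}}{CH^5}.$$
Conversely, in every linear MDP with fixed transitions and adversarial costs, Algorithm 1 run in blocks has expected regret $O\big((H^4\log A+H^2d)K^{2/3}\big)$ without a simulator.

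### 4.2 Rollouts versus a generative model

A generative model returns a sample of $P_h^k(\cdot\mid s,a)$ for any requested $(h,s,a)$.

**Proposition 4.** In tabular MDPs with known costs and $K\ge\log A$, there is a $(2H^2\sqrt{K\log A},\,6H)$-robust learner that makes at most $dH$ generative calls per episode.

By Theorem 1, at logarithmic horizon the same guarantee requires $\widetilde\Omega(d\sqrt K)$ rollouts per episode.

## 5 Analysis Overview

**A single visit.** The first lemma says that a lock with key $b$ looks like a uniformly random lock to any trajectory that does not play $b$. Throughout, $\mathbb E_\omega$ is the uniform average over $\Omega$.

**Lemma 1.** For all $a,b,y$,
$$\mathbb E_\omega[T_\omega(y\mid a)]=2^{-L-2},\qquad\mathbb E_\omega[f_b(\omega)T_\omega(y\mid a)]=-2^{-L-2}\,\frac{y_{L+2}}{t}\,\mathbf 1\{a=b\}.$$
Moreover, for each fixed $\omega\in\Omega_b$ and $a=b$, each of $y_1,\dots,y_{L+1}$ is uniform and $y_{L+2}$ has mean $-1/t$.

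**Repeated visits.** By (1), all dependence on the key passes through $\nu$. Events with two or more visits to a lane involve only powers $u^j$ with $j\ge2$, and $\nu$ annihilates the first $t$ of these.

**Lemma 2.** We have $v_i>p$ for all $i$, and $\int u^j\,d\nu=0$ for $2\le j\le t+1$. Furthermore,
$$\sum_i|\kappa_i|v_i\le\rho p,\qquad\sum_i|\kappa_i|v_i^2\le2tp^2,\qquad Z\le\frac65.$$

Let $\mathbb P_b$ and $\mathbb P_0$ be the laws of the whole transcript under key $b$ and under the null. The two lemmas show that these laws are close.

**Lemma 3.** For every learner, $\;2^{-L}\sum_b\mathrm{TV}(\mathbb P_b,\mathbb P_0)\le15KW2^{-L}$.

The learner therefore pays almost what it pays under the null, which is nearly zero. The policy $\pi^b$ gains about $p/t$ per episode and drifts by at most $7H\rho p$.

**The upper bound.** The next lemma shows that a local analysis is automatically robust. It links Theorem 1 to Corollary 3, and it reduces Theorem 2 to a statement about one episode.

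**Lemma 4.** Suppose that in each episode exponential weights is updated by an $(\epsilon,C)$-certified rule, using fresh samples from that episode's MDP. Then
$$\mathbb E[\mathrm{Reg}(\pi^\star)]\le H\log A/\eta+\epsilon K+C\cdot\mathrm{Drift}(\pi^\star).$$

**Lemma 5.** Steps 2–4 of Algorithm 1 form a $(3H^2d/n,\,6H)$-certified local rule.

## A Theorem Proofs

### A.1 Theorem 1 proof

**The comparator's cost.** By (1) and Lemmas 1 and 2,
$$\mathbb E_b[V^{k,\pi^b}]=-\frac1t\int u\,d\nu\le-\frac{(1-\rho)p}{tZ}\le-\frac{5p}{8t}.\tag{3}$$

**The learner's cost.** First consider the null. Suppose the real trajectory enters a lane that has not yet been entered in this episode. That lane's lock is uniform and independent of the past. By Lemma 1, the final sign is then uniform given all earlier signs and actions, so the expected cost is zero.

The expected cost of the episode is therefore at least minus the probability that the real trajectory and some rollout enter the same lane. Entries do not depend on actions, so Lemma 2 bounds this probability by
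$$\frac mW\int u^2\,d\mu\le\frac{(1+14t)p^2}{\bar u}\le\frac{3\rho p}{2t}\le\frac{3p}{8t}.\tag{4}$$

The total cost paid is a function of the transcript with values in $[-K,K]$. By Lemma 3, passing from the null to a uniformly random key changes its expectation by at most
$$2K\cdot15KW2^{-L}\le60\,dK^22^{-H}\le1.$$
Together with (3) and (4), this gives
$$\mathbb E[\mathrm{Reg}(\pi^b)]\ge\frac{Kp}{4t}-1=\frac{\rho K\bar u}{40t^3}-1\ge\frac{\rho X}{360H^3}-1.$$

**The drift.** Let $\bar d_h$ be the occupancy of $\pi^b$ when every lane has $u=p$ and a lock in $\Omega_b$. By Lemma 1, it does not depend on which such locks are used.

The occupancy in any episode is the average over $g$ of the state law conditioned on drawing lane $g$. A lane with $u=p$ has the same conditional law as under $\bar d_h$. For a lane with $u=v_i>p$, both conditional laws put mass at least $1-v_i$ on $s_1$, so their distance is at most $v_i$. Hence
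$$\mathbb E_b[\mathrm{Drift}(\pi^b)]\le KH\sum_i\mu(v_i)v_i\le7KH\rho p\le\frac{7H\rho^2X}{10t^2}\le\frac{2\rho^2X}{H},$$
where we used $t=H-2\ge7H/9$.

Finally, take $\rho=1/(1440CH^2)$. A robust learner has
$$R\ge\mathbb E[\mathrm{Reg}(\pi^b)-C\cdot\mathrm{Drift}(\pi^b)]\ge\frac{\rho X}{720H^3}-1\ge\frac{2^{-20}X}{CH^5}-1.\qquad\blacksquare$$

### A.2 Theorem 2 proof

The first bound follows from Lemmas 4 and 5. For the second, put $n_0=\sqrt{dK/(H\log A)}$. If $n_0<1$, the claimed $R$ exceeds $2HK$ and there is nothing to prove.

Otherwise, take $n=\min\{\lfloor m/H\rfloor+1,\lceil n_0\rceil\}$. Then $H(n-1)\le m$, $n\le2n_0$ and $1/n\le1/n_0+H/(m+1)$. Substituting into the first bound gives the claim. $\blacksquare$

### A.3 Corollary 3 proof

Costs are known in the instances of Theorem 1, so the rule can be run there with $N-1$ rollouts. Lemma 4 and the last display of Appendix A.1 give the first inequality.

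For the second, put $J=K/N$ and $D=N(H\log A/\eta+\epsilon J)$. The first inequality with $J$ episodes gives
$$D+N\ge\frac{2^{-20}K\min\{1,d/N\}}{CH^5}.\tag{5}$$

Next, run the rule for $J$ episodes with fixed transitions. Let the two actions at step 1 cost $\varepsilon_k$ and $-\varepsilon_k$, for independent uniform signs $\varepsilon_k$, and let all other costs be zero. Exponential weights has expected cost zero. By Khintchine's inequality, the best policy has expected cost $-\mathbb E|\sum_k\varepsilon_k|\le-\sqrt{J/2}$.

Lemma 4 thus gives $D\ge N\sqrt{J/2}=\sqrt{NK/2}$, which suffices if $N\ge K^{1/3}$. It also gives $N\le2D$. So if $N<K^{1/3}$, then (5) yields $3D\ge2^{-20}K^{2/3}/(CH^5)$.

For the converse, use blocks of length $N=H(n-1)+1$. In each block, treat a uniformly random episode as the real trajectory and the others as rollouts. Lemma 5 holds for each choice of that episode. Averaging over the choice gives (2) for the average cost function of the block.

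Apply the proof of Lemma 4 to the blocks and multiply by $N$. The regret is at most $9H^3nN\log A+3H^2dK/n+2HN$, where the last term covers an incomplete block. Now take $n=\lceil K^{1/3}\rceil$. $\blacksquare$

### A.4 Proposition 4 proof

We use a sampled version of the algorithm of Even-Dar et al. (2009). For each $(h,s,a)$ with $h<H$, draw one next state $s'$. Set $\widehat Q_H=\ell_H$ and
$$\widehat Q_h(s,a)=\ell_h(s,a)+\langle\pi_{h+1}(\cdot\mid s'),\widehat Q_{h+1}(s',\cdot)\rangle.$$
Then $|\widehat Q_h|\le H$. By independence across steps, $\mathbb E\widehat Q_h$ is the action-value function $Q_h^\pi$.

Take $\eta=H^{-1}\sqrt{\log A/K}\le1/H$. The performance difference identity
$$V^\pi-V^{\pi^\star}=\sum_h\mathbb E_{d_h^{\pi^\star}}\langle\pi_h-\pi_h^\star,Q_h^\pi\rangle$$
gives (2) with $\epsilon=\eta H^3$, and $|\delta_h|\le3H$. The proof of Lemma 4 does not depend on how the samples are obtained, so the bound follows. $\blacksquare$

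## B Lower Bound Lemma Proofs

**Proof of Lemma 1.** Fix $a$. Write $\bar y=(y_1,\dots,y_{L+1})$ and $w=\xi y_{L+1}$.

For $\omega$ uniform on $\Omega$, condition on $(r,\alpha)$. Each successive sign then involves a fresh uniform variable: $\sigma_{i,a_i}$ or $z$, and finally $\xi$ or $\zeta$. Hence $y$ is uniform, which proves the first identity.

For $\omega$ uniform on $\Omega_b$, the coordinates $(\sigma,\xi,r)$ are independent and uniform. Condition on $r$.

- If $a_r=b_r$, no reset occurs. Then $\bar y$ is uniform and independent of $\xi$, so $w$ is uniform given $\bar y$.
- If $a_r\ne b_r$, a reset occurs. The pair $(\sigma,z)$ is uniform. The sequence $\bar y$ is uniform and is a function of $y_1$, $z$ and $(\sigma_{i,a_i})_i$. Moreover,
$$w=\xi z\prod_{i>r}\sigma_{i,a_i}=\prod_{i>r}\sigma_{i,a_i}\sigma_{i,b_i}.$$
If $r$ is the last index where $a$ and $b$ differ, then $w=1$. Otherwise the product contains some $\sigma_{i,b_i}$ with $b_i\ne a_i$, and $w$ is uniform given $\bar y$.

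Thus $\bar y$ is uniform and independent of $r$, and $\mathbb E[w\mid\bar y]=\mathbf 1\{a\ne b\}/L$. Since $(1-1/t)/L=1/t$,
$$\mathbb E[y_{L+2}\mid\bar y]=-\frac1t+\frac1t\mathbf 1\{a\ne b\}=-\frac1t\mathbf 1\{a=b\}.$$
The second identity follows, because $\mathbb E_\omega[f_bT_\omega]$ is the average of $T_\omega$ over $\Omega_b$ minus its average over $\Omega$.

Finally, if $\omega\in\Omega_b$ and $a=b$, no reset occurs. Each of $y_1,\dots,y_{L+1},w$ is then a fixed sign times $y_1$, and $\zeta=-1$. This proves the last claim. $\blacksquare$

**Proof of Lemma 2.** Interpolation at $t$ nodes is exact in degree at most $t-1$. So for $2\le j\le t+1$,
$$\sum_i\kappa_iv_i^j=p^2\sum_i\mathcal L_i(p)v_i^{j-2}=p^j,$$
which means $\int u^j\,d\nu=0$.

Put $\vartheta_i=(2i-1)\pi/(2t)$. Discrete orthogonality of cosines gives
$$\mathcal L_i\big(\bar u\sin^2(\vartheta/2)\big)=\frac1t\Big(1+2\sum_{l=1}^{t-1}\cos(l\vartheta_i)\cos(l\vartheta)\Big).$$
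Hence $|\mathcal L_i(p)|\le2$, and $\sum_i|\kappa_i|v_i^2\le2tp^2$.

Since $\sin(\vartheta/2)\ge\vartheta/\pi$ on $[0,\pi]$, we have $v_i\ge\bar u(2i-1)^2/(4t^2)\ge10p$. Therefore
$$\sum_i|\kappa_i|v_i\le2p^2\sum_i\frac1{v_i}\le\frac{8p^2t^2}{\bar u}\cdot\frac{\pi^2}{8}\le\rho p.$$
It follows that $\sum_i|\kappa_i|\le\rho/10\le1/40$, and so $Z\le6/5$. $\blacksquare$

**Proof of Lemma 3.** We may assume that the learner uses exactly $m$ rollouts per episode. Label the real trajectory $0$ and the rollouts $1,\dots,m$. Draw the lanes of all labeled trajectories in advance, append them to the transcript, and condition on them for now. Their law is the same under every key and under the null.

Fix $b$. Let $\mathcal G_b$ be the set of transcripts in which no entering trajectory plays $b$. We pass from $\mathbb P_0$ to $\mathbb P_b$ by changing the $KW$ lane laws from $\mathcal P_0$ to $\mathcal P_b$ one at a time.

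Consider one such change. Let $M$ be the number of trajectories assigned to the lane in question. For a transcript $x$, let $I(x)$ be the set of those that enter it, and let $j=|I(x)|$. Given this lane's parameters $(u,\omega)$, and averaging over all other lanes, $x$ has probability
$$u^j(1-u)^{M-j}F(x,\omega).$$
Here $F(x,\omega)$ is the probability of $x$ given $\omega$ and the entering set. It does not depend on $u$, and for each set $I$ it sums to one over $\{x:I(x)=I\}$. By (1), the probability of $x$ changes by
$$\Big(\int u^j(1-u)^{M-j}\,d\nu\Big)\cdot\mathbb E_\omega[f_b(\omega)F(x,\omega)].\tag{6}$$

Let $x\in\mathcal G_b$. There are three cases.

- If $j=0$, then $F$ does not depend on $\omega$, so (6) vanishes.
- If $j=1$, then $F$ equals $T_\omega(y\mid a)$, for some $a\ne b$, times a factor free of $\omega$. That factor collects the learner's decision probabilities and the other lanes. So (6) vanishes by Lemma 1.
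- If $j\ge2$, expand $(1-u)^{M-j}$ and use Lemma 2 and $|\nu|\le\mu$. The integral in (6) has absolute value at most $\sum_{i\ge t+2}\binom{M-j}{i-j}\bar u^i$.

Since $\mathbb E_\omega|f_b|\le2$, the total absolute change on $\mathcal G_b$ is at most
$$2\sum_j\binom Mj\sum_{i\ge t+2}\binom{M-j}{i-j}\bar u^i=2\sum_{i\ge t+2}\binom Mi(2\bar u)^i.$$

Now average over the lane assignments. Since $M\sim\mathrm{Bin}(m+1,1/W)$, we have $\mathbb E\binom Mi\bar u^i\le1/i!$. The average of the last display is therefore at most
$$2\sum_{i\ge t+2}\frac{2^i}{i!}\le2e^4\,2^{-t-2}\le14\cdot2^{-L}.$$
Summing over the $KW$ changes gives
$$\mathrm{TV}(\mathbb P_b,\mathbb P_0)=\sum_x\big(\mathbb P_0(x)-\mathbb P_b(x)\big)_+\le14KW2^{-L}+\mathbb P_0(\mathcal G_b^c).$$

Each entering trajectory plays one string. So $\sum_b\mathbb P_0(\mathcal G_b^c)$ is at most the expected number of entering trajectories, which is at most $K(m+1)\bar u\le KW$. Averaging over $b$ completes the proof. $\blacksquare$

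## C Upper Bound Lemma Proofs

**Proof of Lemma 4.** We use the standard exponential weights inequality. If $\eta g_k\ge-1$, its iterates $\pi^k$ satisfy
$$\sum_k\langle\pi^k-\pi^\star,g_k\rangle\le\frac{\log A}{\eta}+\eta\sum_k\langle\pi^k,g_k^2\rangle.$$
Let $\delta_h^k$ be $\delta_h$ for the policy and MDP of episode $k$. Taking expectations gives $\sum_k\mathbb E[\delta_h^k(s)]\le\log A/\eta$ for all $h$ and $s$.

Since $|\delta_h^k|\le C/2$, any fixed distribution $\bar d_h$ satisfies
$$\mathbb E_{d_h^{k,\pi^\star}}[\delta_h^k]\le\mathbb E_{\bar d_h}[\delta_h^k]+C\cdot\mathrm{TV}\big(d_h^{k,\pi^\star},\bar d_h\big).$$
Insert this into (2), sum over $k$, take expectations, and optimize over the $\bar d_h$. $\blacksquare$

**Proof of Lemma 5.** Fix the MDP and $\pi$. Let $\bar\lambda_h(s,a)=\mathbb E[\lambda(\phi(s,a);G_h)]$. With $P_HU_{H+1}=0$, define
$$q_h=\ell_h+1+P_hU_{h+1},\qquad U_h=\big\langle\pi_h,(1-\bar\lambda_h)(q_h+1)\big\rangle.$$
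By backward induction, $B_h$ and $q_h$ lie in $[0,3H-1]$.

The variable $B_h$ depends only on the real trajectory and on batches $h+1,\dots,H$. The batches are independent of each other and of that trajectory. Backward induction therefore also gives
$$\mathbb E[B_h\mid s_h,a_h,\text{batch }h]=q_h(s_h,a_h).$$
The function $q_h$ is linear in $\phi$. This follows from Assumption 1 and the identity $1=\phi(s,a)^\top\psi_1(\mathcal S)$.

**Moments.** The real feature $x_h$ and the $n-1$ features of batch $h$ are i.i.d. Apply Lemma 6 below to these $n$ vectors with $v=\phi(s,a)$, giving $x_h$ index 1. Then $\widehat Q_h(s,a)=nw_1B_h$, so $\eta|\widehat Q_h|\le1$.

Let $\lambda^+=\lambda(v;G_h+x_hx_h^\top)$. By Lemma 6(ii), $\mathbb E\lambda^+\le\bar\lambda_h(s,a)$. Exchangeability, linearity of $q_h$ and Lemma 6(i) give
$$\mathbb E[\widehat Q_h(s,a)]=(1-\mathbb E\lambda^+)\,q_h(s,a),\qquad\mathbb E[\widehat Q_h(s,a)^2]\le9H^2n\,\mathbb E\sum_iw_i^2\le9H^2n\,\mathbb E\lambda^+.$$
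Hence
$$(1-\bar\lambda_h)q_h\le\mathbb E\widehat Q_h\le q_h,\qquad\eta\,\mathbb E\widehat Q_h^2\le\bar\lambda_h.$$
In particular, $|\delta_h|\le3H$.

**Telescoping.** The last display also gives
$$\delta_h\ge\big\langle\pi_h,(1-\bar\lambda_h)q_h-\bar\lambda_h\big\rangle-\langle\pi_h^\star,q_h\rangle=U_h-2-\langle\pi_h^\star,\ell_h+P_hU_{h+1}\rangle.$$
Summing along $\pi^\star$,
$$\sum_h\mathbb E_{d_h^{\pi^\star}}[\delta_h]\ge U_1(s_1)-2H-V^{\pi^\star}.\tag{7}$$

On the other hand, $U_h\ge\langle\pi_h,\ell_h+2+P_hU_{h+1}\rangle-3H\langle\pi_h,\bar\lambda_h\rangle$. By Lemma 6(iii), $\bar\lambda_h(s_h,a_h)$ has mean at most $d/n$ under $\pi$. Summing along $\pi$,
$$U_1(s_1)\ge V^\pi+2H-3H^2d/n.$$
Together with (7), this is (2). $\blacksquare$

## D Additional Lemmas

The following facts about leverage are standard.

**Lemma 6.** Let $G=\sum_ix_ix_i^\top$, $\lambda=\lambda(v;G)$ and $w_i=v^\top(G+vv^\top)^+x_i$.

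(i) We have $\sum_iw_ix_i=(1-\lambda)v$ and $\sum_iw_i^2=\lambda-\lambda^2$. In particular, $\lambda\in[0,1]$ and $|w_i|\le1/2$.

(ii) Adding a vector to the list $(x_i)$ does not increase $\lambda$.

(iii) If $v,x_1,\dots,x_{n-1}$ are i.i.d. in $\mathbb R^d$, then $\mathbb E\lambda\le d/n$.

**Proof.** Let $\Sigma=G+vv^\top$, whose range contains $v$. Then $G\Sigma^+v=(1-\lambda)v$. Multiplying by $v^\top\Sigma^+$ gives the second identity in (i).

For (ii), $\lambda$ is the least squared norm of a coefficient vector $\beta$ with $\beta_0v+\sum_i\beta_ix_i=v$. An additional vector can only lower this minimum.

For (iii), the $n$ numbers $x^\top\Sigma^+x$, for $x$ among $v,x_1,\dots,x_{n-1}$, are identically distributed. They sum to $\operatorname{rank}\Sigma\le d$. $\blacksquare$
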